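# Accelerated Perceptrons via a Single Potential

Claude

*Autonomous unpublished manuscript*

## Abstract

Rosenblatt's Perceptron separates $n$ points of margin $\gamma$ in $O(1/\gamma^2)$ iterations, and its accelerated variants need only $O(\sqrt{\log n}/\gamma)$. Wang, Hanashiro, Guha and Abernethy (2022) showed that two of these variants, the smooth Perceptron and the momentum method of Ji, Srebro and Telgarsky, are the same optimistic two-player dynamic. From regret bounds they deduced that the margin is maximized at the rate $O(1/T^2)$. We give a short, self-contained proof of their theorem, with the same or better constants. The rates follow from one monotone potential, and each equivalence is a one-step induction. The argument also gives: a) the $O(1/T^2)$ rate for the momentum method with its *original* step size; b) the $O(1/T^2)$ rate for Nesterov's accelerated gradient descent (NAG); c) the $O(\sqrt{(p-1)\log n}/\gamma)$ bound for the accelerated $p$-norm Perceptron.

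## 1 Introduction

We study the problem of finding a linear classifier for $n$ examples that are separable with margin $\gamma$. The Perceptron (Rosenblatt, 1958) solves it in $O(1/\gamma^2)$ iterations, and the proof by Novikoff (1962) takes a few lines. Methods that need only $O(\sqrt{\log n}/\gamma)$ iterations came much later, with heavier analyses. Soheili and Peña (2012) used the excessive gap technique, Yu et al. (2014) used mirror-prox, and Ji et al. (2021) used Nesterov's acceleration on a dual problem. Wang et al. (2022) recast these methods as no-regret dynamics. Their main theorem, together with the guarantees attached to it, is as follows.

**Theorem 1 (informal; Wang et al., 2022).** *The smooth Perceptron and the accelerated Perceptron of Ji et al. (2021) arise from one dynamic, in which two players run optimistic follow-the-regularized-leader (OFTRL). The first returns a weighted average of the classifiers played, and the second returns a weighted sum. The output separates the data after $O(\sqrt{\log n}/\gamma)$ rounds, and its normalized margin after $T$ rounds is at least $\gamma-\frac{8\log n}{\gamma T(T+1)}$.*

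Their proof of the rates imports a regret lemma for each player and converts the total regret into an optimality gap for a regularized game. It then removes the regularizer with a comparator scaled by the norm of the output. We need none of these steps. Let $F$ be the soft minimum of the margins, $v_t$ the classifier, $z_t$ a running average of the gradients of $F$, and $c_t=t(t+1)/8$. A five-line computation shows that

$$
\Phi_t=F(v_t)-\gamma\|v_t\|-\frac{c_t}{2}\left(\|z_t\|^2-\gamma^2\right)
$$

never decreases. It starts at zero, and $\|z_t\|\ge\gamma$ as in Novikoff's proof. Hence $F(v_T)\ge\gamma\|v_T\|$, which gives both rates. The only analytic input is a bound on a variance.

Section 4 contains the formal version of Theorem 1, covering Propositions 1–2 and Theorems 3–4 of Wang et al. (2022). This includes the two regret bounds, although our proof of the rates does not use them. The potential has two further uses.

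- *Implicit bias.* Wang et al. (2022) change the step size of Ji et al. (2021) in order to remove a factor $\log T$ from the margin rate. We show that the change is unnecessary. The same potential also handles NAG.
- *The $p$-norm Perceptron.* An unweighted version of the potential gives the accelerated bound in a few lines.

## 2 Related Work

We describe the earlier proofs and what ours takes from each.

**Accelerated Perceptrons.** Soheili and Peña (2012) analyze the smooth Perceptron by maintaining the excessive gap inequality of Nesterov (2005), which compares a smoothed, regularized primal objective with its dual. Ramdas and Peña (2014) simplify that induction and extend it to kernels. Their invariant is a relative of ours, since it also bounds a soft minimum from below by squared norms. We do not treat the mirror-prox method of Yu et al. (2014), which is a different iteration and is not part of Theorem 1.

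**Implicit bias.** Soudry et al. (2018) showed that gradient descent maximizes the margin, and Ji and Telgarsky (2021) obtained the rate $O(1/T)$ for normalized steps. The work closest to ours is Ji et al. (2021). Our recursion (3) is their dual iteration, which goes back to Tseng (2008), written in feature space. For their step size, summing our inequality (8) gives the lower bound on the soft minimum in their Section 3.3, which they derive from a refined analysis of the dual method. From it they reach margin $\gamma/2$ by a short argument, and margin $\gamma$ by a longer one that loses a factor $\log T$.

We make two changes. We derive the inequality directly from one property of $F$. We then measure $\|z_t\|^2$ relative to $\gamma^2$ in every step, so that the AM–GM inequality yields the full margin without loss. In related work, Sakabe (2026) studies the direction in which NAG diverges on general unbounded convex functions, through a dual norm-minimization problem.

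**Games and regret.** The framework of Wang et al. (2022) builds on Rakhlin and Sridharan (2013) and Abernethy et al. (2018). Wang et al. (2023) streamline it and extend it to other geometries, still through regret bounds. In these analyses a negative term in one player's regret pays for the other player's prediction error. The same cancellation appears in our proof as a completed square. The equivalences in Sections 4 and 5 were discovered by Wang et al. (2022), and we only shorten their verification.

## 3 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\Delta^n$ for the probability simplex, $\mathbf 1/n$ for the uniform distribution, and $\mathrm{KL}$ for relative entropy. Sums over rounds start at $1$, and $T\ge1$.

Given examples $(x^{(i)},y^{(i)})\in\mathbb R^d\times\{\pm1\}$, let $a_i=y^{(i)}x^{(i)}$. Let $A$ be the matrix with rows $a_i^\top$, and let $K$ be the convex hull of the $a_i$. The margin of $v$ is $\gamma(v)=\min_i\langle a_i,v\rangle$, and its normalized margin is $\bar\gamma(v)=\gamma(v)/\|v\|$. Except in the $p$-norm setting, we make the following assumption.

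**Assumption 1.** *We have $\|a_i\|\le1$ for all $i$, and some unit vector $w^*$ has $\gamma(w^*)\ge\gamma>0$.*

Separability is used only through

$$
\|z\|\ge\langle z,w^*\rangle\ge\gamma\qquad\text{for all } z\in K. \tag{1}
$$

**The soft minimum.** Define

$$
F(v)=-\log\Big(\frac1n\sum_{i=1}^n e^{-\langle a_i,v\rangle}\Big),\qquad \sigma_i(v)=\frac1n\,e^{F(v)-\langle a_i,v\rangle}.
$$

Then $F(0)=0$, $\sigma(v)\in\Delta^n$, and $\nabla F(v)=A^\top\sigma(v)\in K$. Since every $\sigma_i(v)\le1$,

$$
\gamma(v)\ge F(v)-\log n. \tag{2}
$$

The next lemma is Pinsker's inequality, written as the standard co-coercivity inequality for smooth functions (Nesterov, 2004, Theorem 2.1.5). Appendix A proves it from scratch.

**Lemma 1.** *For any matrix $A$ and all $v,v'\in\mathbb R^d$,*

$$
F(v')-F(v)\ge\langle\nabla F(v'),v'-v\rangle+\tfrac12\|\sigma(v')-\sigma(v)\|_1^2 .
$$

By the triangle inequality, the last term is at least $\frac12\|\nabla F(v')-\nabla F(v)\|^2$. The same holds in any norm for which the $a_i$ have length at most $1$.

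**A momentum recursion.** Fix parameters $\rho_t\in(0,1]$ and $c_t>0$ for $t\ge1$, and put $c_0=0$. Write $\pi_t=\sigma(v_t)$ and $g_t=\nabla F(v_t)=A^\top\pi_t$. Starting from $v_0=0$ and $z_0=g_0$, let

$$
\begin{aligned}
w_t&=(1-\rho_t)z_{t-1}+\rho_t\,g_{t-1},\\
v_t&=v_{t-1}+c_t\rho_t\,w_t,\\
z_t&=(1-\rho_t)z_{t-1}+\rho_t\,g_t .
\end{aligned}\tag{3}
$$

Thus $z_t$ averages the gradients, and $w_t$ predicts $z_t$ before $g_t$ is known. Both lie in $K$. The rates in Theorem 1 come from the following statement, proved in Appendix B.

**Theorem 2.** *Suppose that*

$$
c_t\rho_t^2\le1\qquad\text{and}\qquad(1-\rho_t)c_t\le c_{t-1}\qquad\text{for all }t\ge1, \tag{4}
$$

*and let $\Lambda_T=\sum_{t\le T}c_t\rho_t$. Then $F(v_T)\ge\gamma\|v_T\|$ and $\|v_T\|\ge\gamma\Lambda_T$. Consequently,*

$$
\gamma(v_T)\ge\gamma^2\Lambda_T-\log n,\qquad \bar\gamma(v_T)\ge\gamma-\frac{\log n}{\gamma\Lambda_T}.
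$$

## 4 Revisiting the Accelerated Perceptrons

We now show that the two-player dynamic and both Perceptrons are the recursion (3) with

$$
\rho_t=\frac2{t+1},\qquad c_t=\frac{t(t+1)}8. \tag{5}
$$

The algorithms are stated with the parameters of Wang et al. (2022). A bar over a sequence denotes its weighted average, as in $\bar w_t=\sum_{s\le t}s\,w_s\big/\sum_{s\le t}s$. The proofs are in Appendix C.

### 4.1 The Two-Player Dynamic

The payoff of the game is $L(w,\pi)=\langle\pi,Aw\rangle-\frac12\|w\|^2$, and round $t$ has weight $t$.

> **Protocol 1 (optimistic dynamic).** Start from $\pi_0=\mathbf 1/n$. For $t=1,\dots,T$:
>
> $$
> \begin{aligned}
> w_t&=\arg\max_{w\in\mathbb R^d}\ \sum_{s<t}s\,L(w,\pi_s)+t\,L(w,\pi_{t-1}),\\
> \pi_t&=\arg\min_{\pi\in\Delta^n}\ \frac14\sum_{s\le t}s\,L(w_s,\pi)+\mathrm{KL}(\pi\,\|\,\mathbf 1/n).
> \end{aligned}
> $$

Both updates are instances of OFTRL. The first player has no regularizer and uses the previous payoff as its prediction. The second has the entropy regularizer and sees the current payoff.

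**Proposition 1.** *Protocol 1 produces the same $w_t$ and $\pi_t$ as recursion (3) with parameters (5). Moreover, $v_t=\frac14\sum_{s\le t}s\,w_s=c_t\bar w_t$ and $z_t=A^\top\bar\pi_t$.*

The weighted regrets of the players are

$$
R^w=\max_w\sum_{t\le T}t\,\big(L(w,\pi_t)-L(w_t,\pi_t)\big),\qquad R^\pi=\max_\pi\sum_{t\le T}t\,\big(L(w_t,\pi_t)-L(w_t,\pi)\big).
$$

**Theorem 3.** *Protocol 1 satisfies*

$$
\gamma(\bar w_T)\ge\gamma^2-\frac{8\log n}{T(T+1)},\qquad \bar\gamma(\bar w_T)=\bar\gamma(v_T)\ge\gamma-\frac{8\log n}{\gamma T(T+1)}.
$$

*In particular, $\bar w_T$ and $v_T$ have positive margin once $T\ge\sqrt{8\log n}/\gamma$. With $V_T=\sum_{t\le T}\|\pi_t-\pi_{t-1}\|_1^2$, the regrets satisfy $R^w\le V_T$ and $R^\pi\le4\log n-2V_T$.*

Wang et al. (2022) obtain the same bounds on $\bar\gamma$ and $R^\pi$, together with $R^w\le2V_T$ and the threshold $4\sqrt{\log n}/\gamma$.

### 4.2 The Smooth Perceptron

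We number the iterates from $1$ rather than $0$, so the output $u_T$ is the vector that Wang et al. (2022) index by $T-1$.

> **Algorithm 1 (Soheili and Peña, 2012).** Set $u_1=A^\top\mathbf 1/n$, $\mu_1=4$ and $r_1=\sigma(u_1/\mu_1)$. For $t=2,\dots,T$, with $\rho_t=2/(t+1)$:
>
> $$
> \begin{aligned}
> u_t&=(1-\rho_t)\big(u_{t-1}+\rho_tA^\top r_{t-1}\big)+\rho_t^2A^\top\sigma(u_{t-1}/\mu_{t-1}),\\
> \mu_t&=(1-\rho_t)\mu_{t-1},\\
> r_t&=(1-\rho_t)r_{t-1}+\rho_t\,\sigma(u_t/\mu_t).
> \end{aligned}
> $$
>
> Output $u_T$.

Here $\sigma(u/\mu)$ is the closed form of $\arg\min_{\pi\in\Delta^n}\{\langle\pi,Au\rangle+\mu\,\mathrm{KL}(\pi\,\|\,\mathbf 1/n)\}$; see (10).

**Proposition 2.** *Algorithm 1 and Protocol 1 satisfy $u_T=\bar w_T$ and $r_T=\bar\pi_T$.*

So the smooth Perceptron returns the weighted average, and Theorem 3 applies to it.

### 4.3 The Momentum Perceptron

Ji et al. (2021) minimize the exponential risk $\mathcal R=e^{-F}$ by adding momentum to the normalized descent direction $-\nabla\mathcal R/\mathcal R=\nabla F$.

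> **Algorithm 2 (Ji et al., 2021).** Take step sizes $\theta_t>0$. Set $u_0=m_0=0$ and $r_0=\mathbf 1/n$. For $t=1,\dots,T$:
>
> $$
> u_t=u_{t-1}+\theta_t\big(m_{t-1}+A^\top r_{t-1}\big),\qquad r_t=\sigma(u_t),\qquad m_t=\frac t{t+1}\big(m_{t-1}+A^\top r_t\big).
> $$
>
> Output $u_T$.

**Proposition 3.** *Run (3) with $\rho_t=2/(t+1)$ and $c_t=\theta_t(t+1)^2/4$. Then Algorithm 2 satisfies $u_t=v_t$, $r_t=\pi_t$ and $m_t=\frac t2z_t$.*

The step size $\theta_t=\frac{t}{2(t+1)}$ of Wang et al. (2022) gives exactly (5). Algorithm 2 then returns the weighted sum $\frac14\sum_{t\le T}t\,w_t$ of Protocol 1, and Theorem 3 applies to it. This completes the formal version of Theorem 1.

The original step size is covered as well.

**Theorem 4.** *With $\theta_t=1$, Algorithm 2 satisfies $\bar\gamma(u_T)\ge\gamma-\dfrac{4\log n}{\gamma T(T+3)}$.*

**Remark.** For this step size, Ji et al. (2021, Theorem 3.1) bound the margin gap by $\frac{4(1+\log n)(1+2\log(T+1))}{\gamma(T+1)^2}$. Theorem 4 removes the factor $\log T$ without altering the algorithm.

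## 5 Beyond the Main Theorem

This section recovers the two further applications of Wang et al. (2022). The proofs are in Appendix D.

### 5.1 The Margin of Nesterov's Method

> **Algorithm 3 (NAG).** Set $b_0=s_0=0$. For $t=1,\dots,T$:
>
> $$
> u_t=s_{t-1}+\frac{b_{t-1}}{2(t-1)},\qquad b_t=b_{t-1}-\frac{t}{\mathcal R(u_t)}\nabla\mathcal R(u_t),\qquad s_t=s_{t-1}+\frac{b_t}{2(t+1)},
> $$
>
> where $u_1=0$ by convention. Output $s_T$.

**Theorem 5.** *Algorithm 3 satisfies $\bar\gamma(s_T)\ge\gamma-\dfrac{8\log n+1/4}{\gamma T(T+1)}$.*

The bound of Wang et al. (2022) has $2$ in place of $1/4$.

### 5.2 The $p$-norm Perceptron

Let $p\in[2,\infty)$, $1/p+1/q=1$ and $n\ge2$. In the setting of Gentile (2001), Assumption 1 is replaced by the following.

**Assumption 2.** *We have $\|a_i\|_p\le1$ for all $i$, and some $w^*$ with $\|w^*\|_q\le1$ has $\gamma(w^*)\ge\gamma>0$.*

> **Algorithm 4 (Wang et al., 2022).** Set $\eta=\sqrt{(p-1)/(2\log n)}$ and $\pi_0=\mathbf 1/n$. For $t=1,\dots,T$:
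>
> $$
> \begin{aligned}
> w_t&=\arg\max_{w\in\mathbb R^d}\ \eta\Big\langle\pi_{t-1}+\sum_{s<t}\pi_s,\,Aw\Big\rangle-\frac{\|w\|_q^2}{2(q-1)},\\
> \pi_t&=\arg\min_{\pi\in\Delta^n}\ \frac1\eta\sum_{s\le t}\langle\pi,Aw_s\rangle+\mathrm{KL}(\pi\,\|\,\mathbf 1/n).
> \end{aligned}
> $$
>
> Output $\hat w_T=\frac1T\sum_{t\le T}w_t$.

**Theorem 6.** *Under Assumption 2, $\gamma(\hat w_T)\ge\gamma-\sqrt{2(p-1)\log n}\,/\,T$. The margin is therefore positive once $T>\sqrt{2(p-1)\log n}/\gamma$.*

## 6 Conclusion

The smooth Perceptron, the momentum Perceptron and the optimistic dynamic are one recursion, and one monotone potential gives their separation and margin rates. Theorem 2 uses only that $F$ is co-coercive, has its gradients in $K$, and approximates the margin. A natural next step is to apply the argument to other smoothings, such as the matrix soft minimum in semidefinite feasibility.

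## Appendix A. Proof of Lemma 1

We start with the argument of Hoeffding (1963). For $\pi\in\Delta^n$ and $\xi\in\mathbb R^n$, the second derivative of $s\mapsto\log\sum_i\pi_ie^{s\xi_i}$ is the variance of $\xi$ under weights proportional to $\pi_ie^{s\xi_i}$. It lies in $[0,\|\xi\|_\infty^2]$, so Taylor's theorem gives

$$
\langle\pi,\xi\rangle\le\log\sum_i\pi_ie^{\xi_i}\le\langle\pi,\xi\rangle+\tfrac12\|\xi\|_\infty^2. \tag{6}
$$

Now let $\pi=\sigma(v)$, $\pi'=\sigma(v')$, $\delta=F(v')-F(v)$ and $\zeta=A(v'-v)$, so that $\pi_i=\pi'_ie^{\zeta_i-\delta}$. The two sides of (6) give

$$
\langle\pi',\xi+\zeta\rangle-\delta\le\log\sum_i\pi'_ie^{\xi_i+\zeta_i-\delta}=\log\sum_i\pi_ie^{\xi_i}\le\langle\pi,\xi\rangle+\tfrac12\|\xi\|_\infty^2 .
$$

Taking $\xi=\|\pi'-\pi\|_1\operatorname{sign}(\pi'-\pi)$ yields $\delta\ge\langle\pi',\zeta\rangle+\frac12\|\pi'-\pi\|_1^2$, as claimed. ∎

## Appendix B. Proof of Theorem 2

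Since $\rho_tg_t=z_t-(1-\rho_t)z_{t-1}$, expanding the squares shows that, for every $w$,

$$
2\rho_t\langle g_t,w\rangle+\|w-z_t\|^2=\|z_t\|^2-(1-\rho_t)\|z_{t-1}\|^2+\rho_t\|w\|^2+(1-\rho_t)\|w-z_{t-1}\|^2. \tag{7}
$$

Put $e_t=\frac12(\|z_t\|^2-\gamma^2)$, which is nonnegative by (1). Then

$$
\begin{align}
F(v_t)-F(v_{t-1})
&\ge c_t\rho_t\langle g_t,w_t\rangle+\tfrac12\|g_t-g_{t-1}\|^2 \notag\\
&\ge\tfrac{c_t}2\big(2\rho_t\langle g_t,w_t\rangle+\|w_t-z_t\|^2\big) \notag\\
&\ge\tfrac{c_t}2\big(\|z_t\|^2-(1-\rho_t)\|z_{t-1}\|^2+\rho_t\|w_t\|^2\big) \tag{8}\\
&=c_te_t-(1-\rho_t)c_te_{t-1}+\tfrac{c_t\rho_t}2\big(\gamma^2+\|w_t\|^2\big) \notag\\
&\ge c_te_t-c_{t-1}e_{t-1}+\gamma\|v_t-v_{t-1}\|. \notag
\end{align}
$$

The first line is Lemma 1. The second uses $z_t-w_t=\rho_t(g_t-g_{t-1})$ and $c_t\rho_t^2\le1$. The third is (7) with its last square dropped. The fifth uses $(1-\rho_t)c_t\le c_{t-1}$ and $\gamma^2+\|w_t\|^2\ge2\gamma\|w_t\|$.

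By the triangle inequality, $\Phi_t=F(v_t)-\gamma\|v_t\|-c_te_t$ is nondecreasing. Since $\Phi_0=0$ and $e_T\ge0$, we get $F(v_T)\ge\gamma\|v_T\|$. The vector $v_T/\Lambda_T$ is a convex combination of the $w_t\in K$, so (1) gives $\|v_T\|\ge\gamma\Lambda_T$. By (2), $\gamma(v_T)\ge\gamma\|v_T\|-\log n$, and both margin bounds follow. ∎

## Appendix C. Proofs for Section 4

The parameters (5) satisfy

$$
c_t\rho_t=\frac t4,\qquad(1-\rho_t)c_t=c_{t-1},\qquad c_t\rho_t^2\le\frac12,\qquad\Lambda_T=c_T. \tag{9}
$$

Weighted averages obey $\bar w_t=(1-\rho_t)\bar w_{t-1}+\rho_tw_t$, where the first term is absent for $t=1$.

### C.1 Proof of Proposition 1

The formulas for $v_t$ and $z_t$ follow from (9) and the averaging rule. The definition of $\sigma$ gives Gibbs' identity

$$
\langle\pi,Av\rangle+\mathrm{KL}(\pi\,\|\,\mathbf 1/n)=F(v)+\mathrm{KL}(\pi\,\|\,\sigma(v)), \tag{10}
$$

so $\sigma(v)$ is the unique minimizer of the left side.

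Both procedures start from $\pi_0=\mathbf 1/n$. Suppose they agree before round $t$. The first player's objective, divided by $t(t+1)/2$, is $\langle(1-\rho_t)z_{t-1}+\rho_tg_{t-1},w\rangle-\frac12\|w\|^2$. Its maximizer is the $w_t$ of (3). Up to a constant, the second player's objective is then the left side of (10) at $v=v_t$. Its minimizer is $\sigma(v_t)$. ∎

### C.2 Proof of Theorem 3

By (9), Theorem 2 applies with $\Lambda_T=c_T=T(T+1)/8$. Since $\bar w_T=v_T/c_T$, this proves the claims about margins.

The regret bounds are Lemma 1 and identity (7), summed separately. Summing Lemma 1 and using (2),

$$
\tfrac14R^\pi=\sum_{t\le T}\langle g_t,v_t-v_{t-1}\rangle-\gamma(v_T)\le F(v_T)-\tfrac12V_T-\gamma(v_T)\le\log n-\tfrac12V_T .
$$

The best fixed $w$ in hindsight is $A^\top\bar\pi_T=z_T$. Multiply (7) at $w=w_t$ by $c_t/2$, drop its last square, and sum using (9):

$$
\tfrac14R^w=\frac{c_T}2\|z_T\|^2-\sum_{t\le T}c_t\rho_t\Big(\langle g_t,w_t\rangle-\tfrac12\|w_t\|^2\Big)\le\sum_{t\le T}\frac{c_t\rho_t^2}2\|g_t-g_{t-1}\|^2\le\tfrac14V_T .\qquad∎
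$$

### C.3 Proof of Proposition 2

We show by induction that $(u_t,\mu_t,r_t)=(\bar w_t,1/c_t,\bar\pi_t)$. The first two equalities imply $\sigma(u_t/\mu_t)=\sigma(v_t)=\pi_t$. The claim holds at $t=1$, because $w_1=A^\top\mathbf 1/n$ and $c_1=1/4$. If it holds at $t-1$, then $A^\top r_{t-1}=z_{t-1}$, and

$$
u_t=(1-\rho_t)\bar w_{t-1}+\rho_t\big((1-\rho_t)z_{t-1}+\rho_tg_{t-1}\big)=\bar w_t .
$$

Also $\mu_t=(1-\rho_t)/c_{t-1}=1/c_t$, and hence $r_t=(1-\rho_t)\bar\pi_{t-1}+\rho_t\pi_t=\bar\pi_t$. ∎

### C.4 Proof of Proposition 3

The claim holds at $t=0$. If it holds at $t-1$, then for every vector $g$,

$$
m_{t-1}+g=\tfrac{t+1}2\big((1-\rho_t)z_{t-1}+\rho_tg\big).
$$

Taking $g=g_{t-1}$ gives $u_t-u_{t-1}=\theta_t\frac{t+1}2w_t=c_t\rho_tw_t$, so $u_t=v_t$ and $r_t=\pi_t$. Taking $g=g_t$ gives $m_t=\frac t2z_t$. ∎

### C.5 Proof of Theorem 4

By Proposition 3, $c_t=(t+1)^2/4$ for $t\ge1$. Then $c_t\rho_t^2=1$ and $(1-\rho_t)c_t=(t^2-1)/4\le c_{t-1}$, so (4) holds. Apply Theorem 2 with $\Lambda_T=\sum_{t\le T}(t+1)/2=T(T+3)/4$. ∎

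## Appendix D. Proofs for Section 5

### D.1 Proof of Theorem 5

Use the parameters (5). In this proof, let $g_t=\nabla F(u_t)$, $z_0=0$, and $z_t=b_t/(4c_t)=\bar g_t\in K$ for $t\ge1$. Algorithm 3 becomes

$$
u_t=s_{t-1}+\tfrac t4z_{t-1},\qquad z_t=(1-\rho_t)z_{t-1}+\rho_tg_t,\qquad s_t=s_{t-1}+\tfrac t4z_t .
$$

By (10), this is Protocol 1 with the roles exchanged: the distribution $\sigma(u_t)$ is played first and optimistically, and $z_t$ is the reply.

For any $s$, inequality (6) with $\pi=\sigma(u_t)$ and $\xi=A(u_t-s)$ gives

$$
-\tfrac12\|s-u_t\|^2\le F(s)-F(u_t)-\langle g_t,s-u_t\rangle\le0 .
$$

Use the lower bound at $s_t$ and the upper bound at $s_{t-1}$. Then apply (7) at $w=z_t$, this time keeping its last square. With $e_t$ and the AM–GM step as in Appendix B,

$$
\begin{aligned}
F(s_t)-F(s_{t-1})&\ge c_t\rho_t\langle g_t,z_t\rangle-\tfrac{t^2}{32}\|z_t-z_{t-1}\|^2\\
&\ge c_te_t-c_{t-1}e_{t-1}+\gamma\|s_t-s_{t-1}\|+\Big(\tfrac{c_{t-1}}2-\tfrac{t^2}{32}\Big)\|z_t-z_{t-1}\|^2 .
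\end{aligned}
$$

The last coefficient equals $t(t-2)/32$. It is negative only for $t=1$, where the whole term is at least $-1/32$. Summing, with $c_0=0$ and $e_T\ge0$, gives $F(s_T)\ge\gamma\|s_T\|-1/32$. Since $s_T/c_T\in K$, we have $\|s_T\|\ge\gamma c_T$, and (2) finishes the proof. ∎

### D.2 Proof of Theorem 6

We use standard facts about $N(z)=\frac{\|z\|_p^2}{2(p-1)}$ (Beck, 2017, Chapters 4–5). It is the convex conjugate of $\frac{\|w\|_q^2}{2(q-1)}$, it is differentiable, and for all $z,h$,

$$
0\le N(z+h)-N(z)-\langle\nabla N(z),h\rangle\le\tfrac12\|h\|_p^2. \tag{11}
$$

Put $v_t=\eta^{-1}\sum_{s\le t}w_s$, so that $\pi_t=\sigma(v_t)$ by (10). Let $g_t=\nabla F(v_t)$ and $G_t=\sum_{s\le t}g_s$. By conjugacy and homogeneity, the first update of Algorithm 4 says that $v_t-v_{t-1}=\nabla N(G_{t-1}+g_{t-1})$.

Apply (11) at $z=G_{t-1}+g_{t-1}$, using the upper bound for $z+h=G_t$ and the lower bound for $z+h=G_{t-1}$. Together with Lemma 1, this gives

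$$
N(G_t)-N(G_{t-1})\le\langle g_t,v_t-v_{t-1}\rangle+\tfrac12\|g_t-g_{t-1}\|_p^2\le F(v_t)-F(v_{t-1}).
$$

Hence $F(v_T)\ge N(G_T)\ge\frac{\gamma^2T^2}{2(p-1)}$, because $\|G_T\|_p\ge\langle G_T,w^*\rangle\ge\gamma T$. Let $\varepsilon=\sqrt{2(p-1)\log n}/T$. Since $\hat w_T=\eta v_T/T$, inequality (2) yields

$$
\gamma(\hat w_T)\ge\frac\eta T\Big(\frac{\gamma^2T^2}{2(p-1)}-\log n\Big)=\frac{\gamma^2}{2\varepsilon}-\frac\varepsilon2\ge\gamma-\varepsilon .\qquad∎
$$
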